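# Momentum in asynchronous gossip: full acceleration above spectral dimension one, a slower optimal rate below

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast a network can average its data when nodes communicate in pairs at random times. On networks of spectral dimension $d$, pairwise averaging has mean squared error about $t^{-d/2}$ at time $t$, whatever the number of nodes. Synchronous polynomial iterations improve this to $t^{-d}$. We prove that the minimax error of *asynchronous* gossip is of order $t^{-d}$ for $d>1$ and $t^{-d/(2-d)}$ for $d<1$. At $d=1$ we determine it up to a factor $\log^2t$. The lower bounds hold for all protocols, including those with unlimited messages and full knowledge of the network. The upper bounds assume nothing about degrees or individual contact rates. They are attained by a linear momentum protocol that sends one number each way per contact and keeps no record of neighbors. The analysis reduces stability to the mass of a renewal kernel, which we control through frequency-dependent damping.

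| Dimension | Pairwise averaging | Synchronous iteration | **Asynchronous optimum** | Numbers stored per node |
|---|---|---|---|---|
| $d>2$ | $t^{-d/2}$ | $t^{-d}$ | $t^{-d}$ | $O(1)$ |
| $1<d\le2$ | $t^{-d/2}$ | $t^{-d}$ | $t^{-d}$ | $O(\log\log t)$ |
| $d=1$ | $t^{-1/2}$ | $t^{-1}$ | between $t^{-1}$ and $t^{-1}\log^2t$ | $O(\log t)$ |
| $d<1$ | $t^{-d/2}$ | $t^{-d}$ | $t^{-d/(2-d)}$ | $O(\log\log t)$ |

**Table 1: Mean squared error at time $t$.** The last two columns are Theorem 4. Logarithms are suppressed for the earlier results.

## 1 Introduction

Gossip averaging is the basic communication step of decentralized learning. Each node holds a number and estimates the network average through local exchanges. In the standard asynchronous model, edges are activated by independent Poisson clocks (Boyd et al., 2006). Convergence is usually described by the spectral gap, which gives no guarantee before the whole network has mixed.

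Berthier, Bach and Gaillard proposed a description that is independent of the network size, based on the *spectral dimension* $d$. They showed that a synchronous Jacobi polynomial iteration has error $t^{-d}$ (2020a), while asynchronous pairwise averaging has error $t^{-d/2}$ up to a logarithm (2020b). The second paper treats pairwise averaging as SGD in a noiseless linear model. It leaves open the optimal rates in that model and whether an accelerated method attains them. For gossip, the problem reads as follows.

> **Question:** *What is the best rate of asynchronous gossip on networks of spectral dimension $d$, and can it match the synchronous rate?*

The difficulty is that random activations create noise proportional to the current disagreement, and momentum amplifies this noise. Nodes also cannot remove the randomness by waiting for all their neighbors, because some edges may ring very rarely.

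**Our contributions.**

- **Stability.** We study a protocol that propagates a damped wave at speed $h$. We prove sufficient and necessary conditions on $h$ for mean-square stability, in terms of an explicit damping profile (Section 4).
- **Error bounds on every network.** We bound the error using the full Laplacian spectrum (Section 5). On any graph with unit rates and for any fixed $k$, the average error is $O\big(\frac1n\sum_{i\ge2}(1+t^2\lambda_i)^{-2k}+t^{-k}\big)$, with no knowledge of the graph.
- **Optimal rates.** The minimax exponent over all protocols is $d$ for $d\ge1$ and $d/(2-d)$ for $d<1$ (Section 6). Asynchrony therefore lowers the exponent exactly when $d<1$. A bound on rumor spreading follows.

**Remark (Why the threshold is one).** Informally, a mode with Laplacian eigenvalue $r^2$ returns noise to the system in inverse proportion to its damping. Dimension $d$ allows spectral mass $r^{d-1}\mathrm dr$ at frequency $r$. Nesterov-type damping is proportional to $r^2$, so the total feedback is bounded when $d>2$. Several momentum time scales can bring the damping close to order $r$, which suffices when $d>1$. For $d<1$ the wave must slow down, and the resulting delay matches the time that any protocol spends waiting at a bottleneck.

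## 2 Related work

**Gossip and spectral dimension.** Aldous and Lanoue (2012) survey pairwise averaging. Its polynomial decay on finite-dimensional networks is studied by Berthier et al. (2020b) and Quattropani and Sau (2023). Berthier and Li (2022) interpret the synchronous Jacobi iteration as a damped wave equation. A synchronizer (Awerbuch, 1985) can emulate that iteration using a buffer per neighbor. Each round then waits for the slowest incident edge, so this gives no uniform rate under a dimension assumption alone.

**Accelerated asynchronous gossip.** Cao et al. (2006) proposed adding memory to pairwise averaging. Loizou et al. (2019) and Even et al. (2021) proved accelerated rates. The continuized method of Even et al., which builds on Jain et al. (2018), is the closest earlier result, and we share its assumption that nodes know the time. It converges at rate $\exp(-ct\sqrt{\lambda_2/\tau})$, where $\lambda_2$ is the spectral gap and $\tau$ is the largest effective resistance across an edge. Its gap-free version gives $t^{-2}$ when $d>2$. Our exponent is strictly larger than $d/2$ for every $d$, and strictly larger than $2$ when $d>2$.

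**Stability of stochastic momentum.** Volterra equations for momentum under multiplicative noise appear in Paquette and Paquette (2021) and Velikanov et al. (2023). Wang et al. (2026) compute the renewal-kernel mass for Polyak and Nesterov momentum and trace the difference to curvature-dependent damping. We use this mass criterion, with one kernel for each edge. Combining buffers with different frictions is due to Lucas et al. (2019). Yarotsky (2025) uses many time scales to accelerate SGD on power-law quadratics, and evaluates the noise mass by Parseval's identity, as we do. These analyses of stochastic momentum use a spectral model of the fourth moments that edge sampling does not generally satisfy.

## 3 Preliminaries

**Notation.** We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants may depend on $d$ and on the integer $k$ introduced below, but never on the network or the time. The symbol $\preceq$ is the positive semidefinite order. Convolution on $[0,\infty)$ is $*$, and a hat denotes the Laplace transform.

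### 3.1 Asynchronous gossip

A *network* is a connected graph on $n\ge2$ nodes with a rate $p_e>0$ on each edge. Edge $e$ rings at the times of a Poisson process $N_e$ of rate $p_e$, independently of the other edges. For $e=\{u,v\}$ let $a_e=\delta_u-\delta_v$, with either sign. The Laplacian is
$$L=\sum_ep_ea_ea_e^\top .$$
It has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and orthonormal eigenvectors $\phi_i$. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$.

Node $v$ holds a value $\xi_v$. The values are uncorrelated, have a common mean and unit variance, and are independent of the clocks. Nodes know the time and communicate only across a ringing edge. If $X_v(t)$ is the estimate at node $v$, its error is
$$\mathcal E_v(t)=\mathbb E\big(X_v(t)-\bar\xi\big)^2,\qquad \bar\xi=\frac1n\sum_u\xi_u .$$

For $x\in\mathbb R^n$, let $\sigma_x$ be the measure that puts mass $\langle x,\phi_i\rangle^2$ at the *frequency* $\sqrt{\lambda_i}$, for each $i\ge2$. Write $\sigma_v$ when $x=\delta_v$ and $\sigma_e$ when $x=a_e$.

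**Definition 1 (Spectral dimension).** For $d>0$, the class $\mathcal G_d$ consists of the networks with
$$\sigma_v((0,r])\le r^d\qquad\text{for all nodes }v\text{ and all }r>0 .$$

This is the condition of Berthier et al. (2020b), with general rates. A bound $(r/r_0)^d$ reduces to it after replacing $t$ by $r_0^2t$. Up to such a rescaling, it is equivalent to the return-probability bound $(e^{-tL})_{vv}-1/n\lesssim t^{-d/2}$.

Tori of dimension $d$ are examples. Another is the $n$-cycle in which every pair is joined at rate $\operatorname{dist}(u,v)^{-1-\beta}$, with $1<\beta<2$. There $d=2/\beta$, and both the degrees and the edge resistances grow with $n$.

### 3.2 The momentum protocol

The parameters are a *resolution* $\mu>0$, a *speed* $h>0$, frictions $\rho_1,\dots,\rho_J>0$, and weights $c_1,\dots,c_J>0$ with $\sum_{j\ge1}c_j\le1$. Put $\rho_0=0$, $c_0=1$, and
$$\omega=h\mu,\qquad T=1/\omega,\qquad w(t)=(t/T)^2(1-t/T)^2\,\mathbf 1_{[0,T]}(t).$$

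A *stage* lasts for time $T$ and transforms an input $x\in\mathbb R^n$. Node $v$ has a position $y_v$ and momentum buffers $z_{0,v},\dots,z_{J,v}$, all initially zero.

1. **Between contacts,**
$$\dot y_v=h^2\sum_{j=0}^Jc_jz_{j,v},\qquad \dot z_{j,v}=w(t)x_v-h\rho_jz_{j,v}.$$
2. **When $\{u,v\}$ rings,** the two nodes exchange their positions. Node $u$ subtracts $y_u-y_v$ from each of its buffers, and node $v$ adds the same amount to each of its own.
3. **At time $T$,** node $v$ outputs $Z^{-1}\int_0^Tw(t)y_v(t)\,\mathrm dt$.

The normalization is defined by
$$K(t)=h^2\sum_{j=0}^Jc_j\int_0^te^{-h\rho_jt'}\mathrm dt',\qquad Z=\int_0^Tw(t)\,(K*w)(t)\,\mathrm dt .$$
The equations in step 1 have closed-form solutions, so a node computes only at contacts and at the ends of stages. It stores $J+O(1)$ numbers.

The *protocol of order $k$* runs $k^2$ stages. The first input is $\xi$, and each output is the next input.

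### 3.3 Frequency-dependent damping

For $J=0$, the mean position solves the wave equation $\ddot y=h^2(wx-Ly)$. The other buffers damp this wave. Their effect is summarized by the *damping profile* $D$ and the associated edge integral $\Gamma$:
$$D(r)=\mu+\sum_{j=1}^Jc_j\frac{\rho_jr^2}{(r+\rho_j)^2},\qquad \Gamma=\max_e\int\frac{\mathrm d\sigma_e(r)}{D(r)} .$$
The function $D$ is nondecreasing and satisfies
$$D(r)\le\mu+\frac r4,\qquad D(r/\sqrt2)\ge\frac{D(r)}2,\qquad D(r)\ge\frac{c_j\rho_j}4\ \text{ for }r\ge\rho_j. \tag{1}$$
We compare a stage with the low-pass filter
$$R=\mu^2(L+\mu^2I)^{-1}\Pi,\qquad R^0:=\Pi .$$

## 4 Mean-square stability and the critical speed

**Definition 2 (Stability).** Continue steps 1 and 2 beyond time $T$. The stage is *stable* if, for every input $x$,
$$Q(x):=\int_0^\infty e^{-2\omega t}\,\mathbb E\langle y(t),Ly(t)\rangle\,\mathrm dt<\infty .$$

> **Theorem 1 (Critical speed).**
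>
> (i) If $h\Gamma\le1/10$, the stage is stable and $Q(x)\lesssim T\mu^{-2}\langle x,Rx\rangle$.
>
> (ii) If the stage is stable on every network in $\mathcal G_d$, then $h\le36\,D(r)/r^d$ for all $r\in[4\mu,1]$.

The proof is in Appendix B.

**Damping determines the admissible speed.** When $J=0$, part (ii) with $r=1$ forces $h\lesssim\mu$ for small $\mu$. A stage then takes time $T\gtrsim\mu^{-2}$, the same scale as diffusion. When $\Gamma$ is bounded, part (i) permits a constant speed and gives $T\asymp\mu^{-1}$.

## 5 Error bounds on general networks

In the stable range, the mean of a stage is dominated by $R$. Its fluctuations are controlled by
$$\eta_j=\frac h\mu\max_e\langle a_e,R^{j+2}a_e\rangle,\qquad j\ge0 .$$

> **Theorem 2 (Error of the protocol).** Suppose $h\Gamma\le1/10$. Then $\eta_j\le\eta_0\le1$. At time $t=k^2T$, the protocol of order $k$ satisfies
> $$\frac1n\sum_v\mathcal E_v(t)\lesssim\frac1n\operatorname{tr}R^{2k}+\eta_0^k, \tag{2}$$
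> and, for every node $v$,
> $$\mathcal E_v(t)\lesssim(R^{2k})_{vv}+(\eta_{2k}+\eta_0^k)R_{vv}. \tag{3}$$

One damped buffer already gives a guarantee on every network.

> **Theorem 3 (Acceleration across the spectrum).** Fix $k\ge1$ and $\tau\ge\max_e\langle a_e,L^+a_e\rangle$. There is a protocol that depends only on $k$ and $\tau$, stores $O(1)$ numbers per node, and satisfies, for all $t>0$,
> $$\frac1n\sum_v\mathcal E_v(t)\lesssim\frac1n\sum_{i=2}^n\Big(1+\frac{t^2\lambda_i}\tau\Big)^{-2k}+\Big(\frac\tau t\Big)^k .$$

Both theorems are proved in Appendix C.

The effective resistance $\langle a_e,L^+a_e\rangle$ is at most $1/p_e$, so $\tau=1$ is valid on every graph with unit rates. Suppose that such a graph has $O(nr^d)$ nonzero eigenvalues below $r^2$, for all $r$. Then $k\ge d$ gives average error $O(t^{-d})$. This conclusion needs the dimension condition only on average over the nodes.

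## 6 Optimal rates across dimension regimes

Define the minimax error
$$\mathcal E_d^*(t)=\inf_{\text{protocols}}\ \sup_{\mathcal G_d}\ \sup_{\text{laws of }\xi}\ \max_v\mathcal E_v(t).$$
The infimum allows nonlinear and randomized protocols, unlimited memory and messages, and full knowledge of the network.

> **Theorem 4 (Minimax rates).** For all $t\ge3$,
> $$\mathcal E_d^*(t)\asymp\begin{cases}t^{-d},&d>1,\\ t^{-d/(2-d)},&d<1,\end{cases}\qquad\qquad \frac1t\lesssim\mathcal E_1^*(t)\lesssim\frac{\log^2t}t .$$
> For each $d$, one linear protocol that depends only on $d$ attains the upper bound at all times. It sends one number each way per contact and has the memory listed in Table 1. The lower bounds hold even if the total rate at each node is at most $2$.

The proofs for this section are in Appendix D. They also show that, for any $1<d_0<d_1$, a single protocol is rate-optimal for all $d\in[d_0,d_1]$.

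**The cost of asynchrony.** If node rates are at most $2$, a synchronous round can apply the gossip matrix $I-L/4$. Write $r=2\sin\vartheta$. The function $(\sin(m\vartheta)/(m\sin\vartheta))^{2k}$ is a polynomial in $r^2$ of degree $k(m-1)$. It equals $1$ at zero and is at most $\min\{1,(2/(mr))^{2k}\}$. With $4k>d$, it follows that $t$ synchronous rounds give error $O(t^{-d})$ for every $d>0$. Theorem 4 thus separates the two models when $d<1$.

**Why several buffers are used.** Below dimension two, the growth of the memory is necessary within our family.

**Proposition 5 (Number of buffers).** Let $d\in(0,2)\setminus\{1\}$ and $c>0$. Suppose a stage is stable on all of $\mathcal G_d$ and has speed $h\ge c\min\{1,\mu^{1-d}\}$, the order used in Theorem 4. Then $J\ge c'\log\log(1/\mu)$ for all sufficiently small $\mu$, where $c'>0$ depends only on $c$ and $d$.

**A consequence for rumor spreading.** Start a rumor at $v$, and let it cross an edge whenever that edge rings. Let $n_v(t)$ be the number of informed nodes at time $t$.

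**Corollary 6.** On every network in $\mathcal G_d$, for $t\ge3$,
$$\mathbb E\frac1{n_v(t)}-\frac1n\lesssim\begin{cases}t^{-d},&d>1,\\ t^{-d/(2-d)},&d<1.\end{cases}$$

By Markov's inequality, when $d>1$ the rumor reaches at least a constant multiple of $\min\{n,t^d\}$ nodes with probability $0.99$.

## 7 Conclusion and discussion

We have found the optimal exponent of asynchronous gossip in every spectral dimension, and the optimal order of the error in every dimension except one. In the worst case over $\mathcal G_d$ with $d\ne1$, exchanging a single number per contact is as effective, up to a constant, as exchanging everything a node knows.

The following questions remain.

- **The critical dimension.** At $d=1$, our bounds differ by a factor $\log^2t$.
- **Memory.** Proposition 5 concerns the stability of the protocols in Section 3.2. It does not exclude other optimal protocols with constant memory for $d<2$.
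- **Weaker assumptions.** Our protocol uses a common time and exact real messages. For general rates it also needs the scale in Definition 1. We have not studied clock drift or quantization.

# Appendix

## A Technical preliminaries

### A.1 The stage matrix

Write the output of a stage as $Mx$, where $M$ is a random matrix.

**Lemma A.1.** The position $y$ is continuous, and its supremum on any bounded interval has all moments. Moreover, $M\mathbf 1=M^\top\mathbf 1=\mathbf 1$, and $M^\top$ has the same law as $M$.

*Proof.* Let edges $e_1,e_2,\dots$ ring at times $t_1<t_2<\cdots$. Put $A_i=a_{e_i}a_{e_i}^\top$ and $f=K*w$. Eliminating the buffers gives
$$y(t)=f(t)x-\sum_{t_i<t}K(t-t_i)A_iy(t_i). \tag{4}$$
This is continuous because $K(0)=0$. The functions $f$ and $K$ are nondecreasing, and $\|A_i\|=2$. By induction on the rings,
$$\sup_{t'\le t}\|y(t')\|\le f(t)(1+2K(t))^{N(t)}\|x\|,$$
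where $N(t)$ is the total number of rings. Since $N(t)$ is Poisson, all moments are finite.

The symmetry $w(T-t)=w(t)$ gives $\int_{t'}^Tw(t)K(t-t')\,\mathrm dt=f(T-t')$. Iterating (4) over the rings in $[0,T]$ therefore yields
$$M=I+\frac1Z\sum_{l\ge1}(-1)^l\sum_{i_1<\dots<i_l}f(T-t_{i_l})f(t_{i_1})\Big[\prod_{b=2}^lK(t_{i_b}-t_{i_{b-1}})\Big]A_{i_l}\cdots A_{i_1}.$$
Each $A_i$ is symmetric and annihilates $\mathbf 1$, which gives the two identities. Reflecting the ring times by $t\mapsto T-t$ preserves their law and transposes this expression. ∎

### A.2 Green functions

Define
$$F(s)=s\hat K(s)=h^2\sum_{j=0}^J\frac{c_j}{s+h\rho_j}.$$
For $\operatorname{Re}s>0$, each ratio $s/(s+h\rho_j)$ has nonnegative real part and modulus at most one, and it equals one for $j=0$. Each $1/(s+h\rho_j)$ has positive real part. Hence
$$h^2\le|sF(s)|\le2h^2,\qquad\operatorname{Re}F(s)>0. \tag{5}$$
We also have $\operatorname{Re}(s+h\rho_j)^{-1}\ge h\rho_j/(|s|+h\rho_j)^2$. Using this for $j\ge1$ gives
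$$|s|^2\operatorname{Re}F(s)\ge h^3D(|s|/h)\qquad\text{on }\operatorname{Re}s=\omega. \tag{6}$$

For $r\ge0$, let $G_r$ solve $G_r=K-r^2K*G_r$, and let $g_r=G_r*w$. Then
$$\hat G_r(s)=\frac{F(s)}{s+r^2F(s)} .$$
This rational function vanishes at infinity and, by (5), has no poles with $\operatorname{Re}s>0$. So $G_r$ grows at most polynomially, and Parseval's identity applies on the line $s=\omega+i\theta$.

**Lemma A.2 (Response to the window).** For all $r\ge0$,
$$\sup_{t\le T}|g_r(t)|\lesssim\frac1{r^2+\mu^2},\qquad\int_0^\infty e^{-2\omega t}g_r(t)^2\,\mathrm dt\lesssim\frac T{(r^2+\mu^2)^2}.$$

*Proof.* On the line $s=\omega+i\theta$, put $\nu=|s|/\omega\ge1$. We have $1/\hat G_r=s/F+r^2$, and (5) gives $|s/F|\le\mu^2\nu^2$.

If $r^2\ge2\mu^2\nu^2$, then $|1/\hat G_r|\ge r^2/2\ge(r^2+\mu^2)/3$. Otherwise $r^2+\mu^2\le3\mu^2\nu^2$, and
$$\frac1{|\hat G_r|}=\frac{|s+r^2F|}{|F|}\ge\frac\omega{|F|}\ge\frac{\mu^2\nu}2\ge\frac{r^2+\mu^2}{6\nu}.$$
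In both cases $|\hat G_r|\le6\nu/(r^2+\mu^2)$.

The window $w$ is $C^1$ on $\mathbb R$, and $w''$ has total variation $O(T^{-2})$. Three integrations by parts give $|\hat w|\lesssim T\nu^{-3}$. Thus
$$|\hat g_r|\lesssim\frac{T\nu^{-2}}{r^2+\mu^2}.$$
Finally, $\int\nu^{-4}\,\mathrm d\theta\le\int\nu^{-2}\,\mathrm d\theta=\pi/T$. The first claim follows by Laplace inversion, since $e^{\omega t}\le e$ for $t\le T$. The second follows by Parseval's identity. ∎

Let $\mathbf G(t)$ and $\mathbf g(t)$ be the matrices obtained by substituting $\sqrt L$ for $r$. Introduce the martingale
$$\mathrm d\zeta(t)=\sum_ea_e\langle a_e,y(t)\rangle\big(\mathrm dN_e(t)-p_e\,\mathrm dt\big).$$
Equation (4) reads $y+L\,K*y=K*(wx)-K*\mathrm d\zeta$. Solving it in each eigendirection gives
$$y(t)=\mathbf g(t)x-\int_0^t\mathbf G(t-t')\,\mathrm d\zeta(t'). \tag{7}$$

## B Stability analysis

### B.1 The renewal mass of one frequency

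Set
$$\mathcal I(r)=r^2\int_0^\infty e^{-2\omega t}G_r(t)^2\,\mathrm dt=\frac{r^2}{2\pi}\int|\hat G_r(\omega+i\theta)|^2\,\mathrm d\theta .$$

**Lemma B.1.** We have $\mathcal I(r)\le5h/D(r)$ for all $r>0$, and $\mathcal I(r)\ge h/(36D(r))$ for $r\ge4\mu$.

*Proof of the upper bound.* Let $P(s)=1/(s+r^2F(s))$, so that $\hat G_r=FP$. The difference $P-1/s$ is analytic for $\operatorname{Re}s>0$ and is $O(|s|^{-3})$ at infinity. Closing the contour to the right shows that its integral along $\operatorname{Re}s=\omega$ vanishes. Hence $\int\operatorname{Re}P\,\mathrm d\theta=\pi$. Since $\operatorname{Re}P=(\omega+r^2\operatorname{Re}F)|P|^2$, we obtain
$$\frac1{2\pi}\int r^2(\operatorname{Re}F)\,|P|^2\,\mathrm d\theta\le\frac12. \tag{8}$$

We split the integral defining $\mathcal I(r)$ into two regions. Where $|s|>hr/\sqrt2$, the bounds (5), (6) and (1) give
$$\frac{|F|^2}{\operatorname{Re}F}\le\frac{4h}{D(|s|/h)}\le\frac{8h}{D(r)}.$$
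By (8), this region contributes at most $4h/D(r)$.

Where $|s|\le hr/\sqrt2$, (5) gives $r^2|F|\ge2|s|$, so $r^2|\hat G_r|^2\le4/r^2$. This region has length at most $\sqrt2hr$, so it contributes at most $h/r$. It is empty unless $\mu\le r/\sqrt2$, and in that case $D(r)\le r$ by (1). Its contribution is therefore at most $h/D(r)$.

*Proof of the lower bound.* Write $D=D(r)$ and $a=2hD$. Since $r\ge4\mu$, (1) gives $a\le hr$. On the line $\operatorname{Re}s=a$, consider
$$\psi(s)=h^2r^2\sum_{j=0}^J\frac{c_j}{|s+h\rho_j|^2},\qquad\frac{h^2r^2}{|s|^2}\le\psi(s)\le\frac{2h^2r^2}{|s|^2}.$$
We have $\psi(a)\ge1$, and $\psi\to0$ at infinity. So some $s_0$ on this line has $\psi(s_0)=1$, and then $hr\le|s_0|\le\sqrt2hr$.

Write $1/(s_0+h\rho_j)=(\bar s_0+h\rho_j)/|s_0+h\rho_j|^2$, and note that $|s_0+h\rho_j|^2\ge h^2(r+\rho_j)^2/2$. This gives
$$0<s_0+r^2F(s_0)=2a+h^3r^2\sum_{j\ge1}\frac{c_j\rho_j}{|s_0+h\rho_j|^2}\le6hD .$$
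By (5), $|F(s_0)|\ge h/(\sqrt2r)$. Hence $|\hat G_r(s_0)|^2\ge1/(72r^2D^2)$.

On the other hand, Cauchy–Schwarz gives $r^2|\hat G_r(s_0)|^2\le\mathcal I(r)/(2(a-\omega))$. Since $a-\omega\ge hD$, the claim follows. ∎

### B.2 Proof of Theorem 1(i)

Let $q_e(t)=p_e\,\mathbb E\langle a_e,y(t)\rangle^2$, so that $\sum_eq_e=\mathbb E\langle y,Ly\rangle$. The process $y$ is continuous and adapted, and the compensated Poisson processes are orthogonal. By Lemma A.1, the Itô isometry applies to (7). It gives the renewal equation
$$\sum_eq_e(t)=\|L^{1/2}\mathbf g(t)x\|^2+\sum_e\int_0^t\|L^{1/2}\mathbf G(t-t')a_e\|^2\,q_e(t')\,\mathrm dt'. \tag{9}$$
By Lemma B.1, the discounted mass of the kernel of edge $e$ is
$$\int_0^\infty e^{-2\omega t}\|L^{1/2}\mathbf G(t)a_e\|^2\,\mathrm dt=\int\mathcal I(r)\,\mathrm d\sigma_e(r)\le5h\Gamma\le\frac12 .$$
Multiply (9) by $e^{-2\omega t}$ and integrate over a bounded interval $[0,t_*]$. The last term is at most half of the left side, which is finite. Letting $t_*\to\infty$ and using Lemma A.2, we get
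$$Q(x)\le2\int_0^\infty e^{-2\omega t}\|L^{1/2}\mathbf g(t)x\|^2\,\mathrm dt\lesssim T\int\frac{r^2\,\mathrm d\sigma_x(r)}{(r^2+\mu^2)^2}\le\frac T{\mu^2}\langle x,Rx\rangle .\qquad∎$$

### B.3 Proof of Theorem 1(ii)

Let $\mathsf B(m,r)$ be the network with two clusters of $m$ nodes. Pairs within a cluster have rate $1/m$, and pairs across the clusters have rate $r^2/(2m)$.

Let $\phi$ be the unit vector with entries $\pm1/\sqrt{2m}$ on the two clusters. It has eigenvalue $r^2$, and all other nonzero eigenvalues equal $1+r^2/2$. The condition in Definition 1 is automatic at frequencies above one. Therefore
$$\frac1{2m}\le r^d\quad\Longrightarrow\quad\mathsf B(m,r)\in\mathcal G_d. \tag{10}$$

Fix $r\in[4\mu,1]$ and take $m=\lceil r^{-d}\rceil\le2r^{-d}$. Use the input $x=\phi$, and let $Y=\langle\phi,y\rangle$. Every crossing edge has $\langle a_e,\phi\rangle^2=2/m$. The Laplacian of the crossing edges has $\phi$ as an eigenvector with eigenvalue $r^2$, so it dominates $r^2\phi\phi^\top$. The isometry applied to (7) now gives
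$$\mathbb EY(t)^2\ge g_r(t)^2+\frac{2r^2}m\int_0^tG_r(t-t')^2\,\mathbb EY(t')^2\,\mathrm dt'.$$
Stability makes $\int_0^\infty e^{-2\omega t}\,\mathbb EY(t)^2\,\mathrm dt$ finite. Since $g_r\not\equiv0$, integrating the inequality forces $2\mathcal I(r)/m<1$. Lemma B.1 then gives $h/(36D(r))<m/2\le r^{-d}$. ∎

## C Error bounds

### C.1 One stage

Let $\bar M=\mathbb EM$ and $\Delta=M-\bar M$. On symmetric matrices, define the mean map and the noise map
$$\mathcal S(X)=\bar MX\bar M,\qquad\mathcal N(X)=\mathbb E[\Delta^\top X\Delta].$$
Both preserve the order $\preceq$. By Lemma A.1, $\bar M$ is symmetric and $\Delta^\top$ has the law of $\Delta$. So both maps are self-adjoint for the trace inner product, and
$$\mathbb E[MXM^\top]=(\mathcal S+\mathcal N)(X).$$

**Lemma C.1.** If $h\Gamma\le1/10$, then for all integers $j\ge0$,
$$\mathcal S(R^j)\preceq CR^{j+2},\qquad\mathcal N(R^j)\preceq C\eta_jR,\qquad\eta_j\le\eta_0\le\tfrac15,$$
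where $C$ is an absolute constant.

*Proof.* Since $K(t)\ge h^2t$, we have $Z\gtrsim h^2T^3=T/\mu^2$. Integrating (7) against the symmetric window gives
$$\bar M=\frac1Z\int_0^Tw(t)\mathbf g(t)\,\mathrm dt,\qquad\Delta x=-\frac1Z\int_0^T\mathbf g(T-t)\,\mathrm d\zeta(t).$$
Thus $\bar M$ is a function of $L$. By Lemma A.2, its eigenvalue at frequency $r$ has modulus $O(\mu^2/(r^2+\mu^2))$. This proves the first bound.

For the second, we use the isometry, then Lemma A.2, then Theorem 1(i):
$$\begin{aligned}\langle x,\mathcal N(R^j)x\rangle&=\frac1{Z^2}\sum_e\int_0^Tq_e(t)\,\langle a_e,R^j\mathbf g(T-t)^2a_e\rangle\,\mathrm dt\\&\lesssim\frac{Q(x)}{T^2}\max_e\langle a_e,R^{j+2}a_e\rangle\\&\lesssim\frac{\langle x,Rx\rangle}{T\mu^2}\max_e\langle a_e,R^{j+2}a_e\rangle .\end{aligned}$$
The last expression equals $\eta_j\langle x,Rx\rangle$, because $1/(T\mu^2)=h/\mu$.

Finally, $R\preceq\Pi$ gives $\eta_j\le\eta_0$. The inequality
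$$\frac{\mu^3}{(\mu^2+r^2)^2}\le\frac2{\mu+r}\le\frac2{D(r)}$$
gives $\eta_0\le2h\Gamma\le1/5$. ∎

### C.2 Proof of Theorem 2

Let $\mathbf M$ be the product of the $k^2$ independent stage matrices. Since $\mathbf M\mathbf 1=\mathbf 1$, we have $X_v-\bar\xi=\langle\Pi\mathbf M^\top\delta_v,\xi\rangle$. Therefore
$$\mathcal E_v=\mathbb E\|\Pi\mathbf M^\top\delta_v\|^2=\big[(\mathcal S+\mathcal N)^{k^2}(\Pi)\big]_{vv}. \tag{11}$$
Expand the power into $2^{k^2}$ words $W$ in the letters $\mathcal S$ and $\mathcal N$. By Lemma C.1, if $0\preceq X\preceq\Pi$, then
$$\mathcal S(X)\preceq CR,\qquad\mathcal N(X)\preceq C\eta_0R. \tag{12}$$
These bounds can be iterated because $R\preceq\Pi$. We distinguish two kinds of words.

*Words without $k$ consecutive letters $\mathcal S$.* Cut the word into $k$ blocks of length $k$. Each block contains an $\mathcal N$, so (12) gives $W(\Pi)\preceq C_k\eta_0^kR$. This fits both (2) and (3).

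*Words containing $\mathcal S^k$.* Write $W=W_1\mathcal S^kW_2$ at the leftmost occurrence, so that $W_1$ is empty or ends in $\mathcal N$. By (12), $W_2(\Pi)\preceq C_k\Pi$. Lemma C.1 then gives
$$W(\Pi)\preceq C_kW_1(R^{2k}).$$
If $W_1$ is empty, this is $C_kR^{2k}$. Otherwise $\mathcal N(R^{2k})\preceq C\eta_{2k}R$, and (12) gives $W(\Pi)\preceq C_k\eta_{2k}R$. This proves (3).

For (2), let $W_1^*$ be the reversed word. The matrix $W_1(R^{2k})$ is supported on $\mathbf 1^\perp$. Self-adjointness and (12) give
$$\operatorname{tr}W_1(R^{2k})=\operatorname{tr}\big(W_1^*(\Pi)R^{2k}\big)\le C_k\operatorname{tr}R^{2k}.\qquad∎$$

### C.3 Proof of Theorem 3

Take $J=1$, $c_1=1$ and $\rho_1=\tau^{-1/2}$. Then $1/D(r)\le2/\rho_1+2\rho_1/r^2$. The measure $\sigma_e$ has total mass $2$, and $\int r^{-2}\,\mathrm d\sigma_e\le\tau$. Hence
$$\Gamma\le6\sqrt\tau. \tag{13}$$

First fix a horizon $t$. Choose $h=1/(60\sqrt\tau)$ and $\mu=60k^2\sqrt\tau/t$, so that $h\Gamma\le1/10$ and $k^2T=t$. Since $R^2\preceq\mu^2L^+$, we have $\eta_0\le h\mu\tau=k^2\tau/t$. The claimed bound at time $t$ now follows from (2).

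To cover all times, run the protocol with horizon $2^i\tau$ on the interval $[2^i\tau,2^{i+1}\tau]$, for $i=0,1,\dots$, restarting from $\xi$ each time. Each node reports its last completed output, or $\xi_v$ if there is none. For $t\ge2\tau$, the last completed horizon exceeds $t/4$, which changes the bound only by a constant. For $t<2\tau$, the error is at most $1\lesssim(\tau/t)^k$. ∎

## D Optimal rates

On $\mathcal G_d$, we have
$$\sigma_v((0,r])\le\min\{r,1\}^d,\qquad\sigma_e((0,r])\le4\min\{r,1\}^d. \tag{14}$$
The second bound uses $\sigma_e\le2\sigma_u+2\sigma_v$ for $e=\{u,v\}$.

For $0<b\le d$ we have $\min\{r,1\}^d\le r^b$. If also $b<2j$, integration by parts gives
$$(R^j)_{vv}+\langle a_e,R^ja_e\rangle\le5\int_0^\infty\frac{br^{b-1}\,\mathrm dr}{(1+r^2/\mu^2)^j}\lesssim\mu^b. \tag{15}$$

### D.1 Choice of the damping profile

For $0<\mu\le1$, define
$$\Gamma_d(\mu)=\begin{cases}1,&d>1,\\ \log^2(2/\mu),&d=1,\\ \mu^{d-1},&d<1.\end{cases}$$

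**Lemma D.1.** There are frictions and weights, depending only on $d$ and $\mu$, such that $\Gamma\le C_d\Gamma_d(\mu)$ on all of $\mathcal G_d$. They have $J=1$ for $d>2$, $J\lesssim\log(2/\mu)$ for $d=1$, and $J\lesssim\log\log(4/\mu)$ otherwise.

*Proof.* If $d>2$, then (14) gives $\int r^{-2}\,\mathrm d\sigma_e\le4d/(d-2)$, and (13) applies.

In the other cases we cut $(0,\infty)$ at the frictions. On the lowest interval we use $D\ge\mu$. On an interval with left endpoint $\rho_j$ we use $D\ge c_j\rho_j/4$. The mass of each interval is bounded by (14).

*Case $1<d\le2$.* Put $\gamma=(1+d)/2$, $\rho_j=2^{-\gamma^j}$ and $c_j=2^{-j}$. Let $J$ be the first index with $\rho_J\le\mu$. The interval $(\rho_1,\infty)$ contributes $O(1)$, and $(0,\rho_J]$ contributes at most $4\mu^{d-1}\le4$. The interval $(\rho_{j+1},\rho_j]$ contributes at most
$$\frac{16\rho_j^d}{c_{j+1}\rho_{j+1}}=32\cdot2^{\,j-(d-\gamma)\gamma^j}.$$
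These terms are summable because $1<\gamma<d$.

*Case $d=1$.* Put $J=\lceil\log_2(2/\mu)\rceil$, $\rho_j=2^{-j}$ and $c_j=1/J$. The lowest interval contributes at most $4$. Each of the other $J$ intervals contributes at most $32J$.

*Case $d<1$.* Put $\gamma=(1+1/d)/2$, $\rho_j=\mu2^{\gamma^j}$ and $c_j=2^{-j}$. Let $J$ be the first index with $\rho_J\ge1$. The interval $(0,\rho_1]$ contributes at most $8\mu^{d-1}$. The interval with left endpoint $\rho_j$ has mass at most $4\rho_{j+1}^d$. This includes $j=J$, where the same formula defines $\rho_{J+1}\ge1$. That interval contributes at most
$$\frac{16\rho_{j+1}^d}{c_j\rho_j}=16\mu^{d-1}\,2^{\,j-(1-\gamma d)\gamma^j}.$$
These terms sum to $O(\mu^{d-1})$ because $\gamma>1$ and $\gamma d<1$. ∎

### D.2 Upper bounds in Theorem 4

Use Lemma D.1, set $h=1/(10C_d\Gamma_d(\mu))$, and fix an integer $k\ge d$. We claim that the protocol of order $k$ has $\mathcal E_v\lesssim\mu^d$.

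If $d<2$, then (3) and (15) give $\mathcal E_v\lesssim R_{vv}\lesssim\mu^d$. If $d\ge2$, then $h\asymp1$, and (15) gives
$$(R^{2k})_{vv}\lesssim\mu^d,\qquad\eta_{2k}\lesssim\mu^{d-1},\qquad\eta_0\lesssim\mu,\qquad R_{vv}\lesssim\mu .$$
Substituting these into (3) proves the claim.

The running time is $t=10C_dk^2\,\Gamma_d(\mu)/\mu$. For every sufficiently large $t$, this equation has a solution $\mu\in(0,1]$, and
$$\mu\asymp\begin{cases}t^{-1},&d>1,\\ t^{-1}\log^2t,&d=1,\\ t^{-1/(2-d)},&d<1.\end{cases}$$
This gives the stated error and memory at a fixed horizon. For bounded $t$, the estimate $\xi_v$ suffices. Doubling the horizon as in Appendix C.3 gives one protocol for all times.

For $1<d_0\le d\le d_1$, we have $\mathcal G_d\subseteq\mathcal G_{d_0}$. So the damping and speed chosen for $d_0$, together with $k\ge d_1$, work for the whole range. ∎

### D.3 Lower bounds in Theorem 4

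Let $S_v(t)$ consist of $v$ and all nodes $u$ for which some path from $u$ to $v$ has its edges ringing in order during $[0,t]$. Given the clocks and any internal randomness, the estimate $X_v(t)$ of any protocol depends only on $(\xi_u)_{u\in S_v(t)}$. For independent standard Gaussian values, the conditional variance of $\bar\xi$ therefore gives
$$\mathcal E_v(t)\ge\frac{\mathbb E\big[n-|S_v(t)|\big]}{n^2}. \tag{16}$$

*Case $d<1$.* Take $\mathsf B(m,r)$ with $m=\lceil t^{d/(2-d)}\rceil$ and $r^2=2/(tm)$. Then $r^d\ge(tm)^{-d/2}\ge1/m$, so the network lies in $\mathcal G_d$ by (10). Each node has total rate at most $2$.

The crossing edges have total rate $1/t$. With probability $1/e$, none of them rings before time $t$, and then $|S_v(t)|\le m$. By (16),
$$\mathcal E_v(t)\ge\frac1{4em}\gtrsim t^{-d/(2-d)}.$$

*Case $d\ge1$.* Put $q=\lceil12t\rceil$, $\ell=4q$ and $m=\lceil\ell^{d-1}\rceil$. Arrange $\ell$ layers of $m$ nodes in a cycle, and join every pair in adjacent layers at rate $1/m$. Each node has total rate $2$.

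Vectors that are constant on layers give the frequencies $2|\sin(\pi i/\ell)|\ge4|i|/\ell$, for $-\ell/2<i\le\ell/2$. All other frequencies equal $\sqrt2$. The network is vertex-transitive, so $\sigma_v$ is the counting measure of the nonzero frequencies divided by $n=\ell m$. Hence $\sigma_v((0,r])=0$ for $r<4/\ell$, and for $4/\ell\le r<1$,
$$\sigma_v((0,r])\le\frac r{2m}\le r\ell^{1-d}\le r^d .$$
So the network lies in $\mathcal G_d$.

Suppose $S_v(t)$ contains a node at graph distance at least $q$ from $v$. After erasing loops, some self-avoiding path of $q$ edges ending at $v$ rings in order. For a fixed path, the expected number of ordered ring sequences is $(t^q/q!)\prod_ep_e$, where the product is over its edges. Summing over paths bounds the probability of this event by
$$\frac{(2t)^q}{q!}\le\Big(\frac{2et}q\Big)^q\le\frac12 .$$
Outside this event, $S_v(t)$ meets fewer than $2q$ layers, so $|S_v(t)|\le n/2$. By (16),
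$$\mathcal E_v(t)\ge\frac1{4n}\gtrsim t^{-d}.\qquad∎$$

### D.4 Proof of Proposition 5

In this proof, constants depend on $c$ and $d$. Let $r_*=1$ if $d>1$ and $r_*=\mu$ if $d<1$, so that $h\ge cr_*^{1-d}$. Put $\kappa=c/72$. For $r=ur_*\in[4\mu,1]$, Theorem 1(ii) and $\sum_{j\ge1}c_j\le1$ give
$$2\kappa r_*u^d\le D(r)\le\mu+\max_{j\ge1}\min\{\rho_j,\,r^2/\rho_j\}.$$
Whenever $\kappa r_*u^d\ge\mu$, some friction must therefore satisfy
$$\kappa u^d\le\rho_j/r_*\le u^{2-d}/\kappa. \tag{17}$$

The admissible values of $u$ include $[C\mu^{1/d},1]$ when $d>1$, and $[C,1/\mu]$ when $d<1$. In either case, for small $\mu$, the quantity $U=|\log u|$ can take any value between a large constant and $\frac14\log(1/\mu)$.

For such $U$, (17) implies $|\log(\rho_j/r_*)|\asymp U$, because $d$ and $2-d$ are both positive. Let $U$ run through a geometric progression with a sufficiently large constant ratio. Different terms require different frictions, and the number of terms is of order $\log\log(1/\mu)$. ∎

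### D.5 Proof of Corollary 6

The estimate from Appendix D.2 has the form $X_v(t)=\sum_u\alpha_u\xi_u$. The coefficients depend only on the clocks, sum to one, and vanish outside $S_v(t)$. By Cauchy–Schwarz,
$$\mathbb E\frac1{|S_v(t)|}\le\mathbb E\sum_u\alpha_u^2=\frac1n+\mathcal E_v(t).$$
Reversing the clocks on $[0,t]$ shows that $|S_v(t)|$ has the same law as $n_v(t)$. The upper bounds of Theorem 4 complete the proof. ∎
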